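# Efficient Learning of Boxes without Virtual Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Maass and Warmuth proved that axis-parallel boxes in $\{1,\ldots,n\}^d$ can be learned on-line with $O(d\log n)$ mistakes and $O(d(\log d+\log\log n))$ time per trial. They also showed that $z$ attribute errors cost only $O(z)$ further mistakes. Their proof simulates Winnow on $2dn$ implicitly stored weights, using balanced trees that carry partial sums and deferred multiplications.

We give a short direct proof of the same mistake and time bounds, with and without noise. The learner bisects the axes into cells and stores one small integer per cell. In each trial it uses only $O(\log d)$ consecutive cells for each side of the box. The analysis consists of two counting arguments and assumes no result from learning theory.

## 1 Introduction

In the on-line model of Littlestone [Lit88], a learner sees instances one at a time, predicts the label of each, and is then told the correct label. It is judged by its worst-case number of *mistakes* and by the time it spends per trial. We consider the class $\mathrm{BOX}_n^d$ of axis-parallel boxes in $\{1,\ldots,n\}^d$. Any one of the $2d$ sides of a box could be found by binary search. The difficulty is that a negative example does not tell the learner which side excludes it.

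The main theorem of Maass and Warmuth [MW95, Theorem 1] says that $O(d\log n)$ mistakes and $O(d(\log d+\log\log n))$ time per trial nevertheless suffice. Their Theorem 2 extends this to noisy data. The proof has three layers.

1. The complement of a box is written as a disjunction over $2dn$ "virtual" variables, and Littlestone's mistake bounds for two versions of Winnow [Lit88, Lit91] are invoked.
2. Variables of equal weight are grouped into blocks. This gives $O(d^2\log n)$ time per trial in the noise-free case.
3. The blocks are placed in 2-3 trees whose nodes hold partial sums and pending factors. These labels have to be propagated and repaired whenever a tree is restructured.

The last two layers are needed because a single example can change the weights along an entire axis. The idea of this paper is that such long-range updates are unnecessary. We divide each axis into cells by bisection, and let an example touch only a *window* of $D=O(\log d)$ cells that ends at its own cell. If the example lies beyond some side of the target box, there are two cases. Either the window reaches the cell at that side, and we make progress on this cell. Or it does not, and we make progress on $D$ cells beyond that side at once. One potential function covers both cases.

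All weights can then be stored explicitly and updated one by one, so there is nothing to simulate. The same algorithm serves with and without noise. The only outside tool is an ordinary search tree for locating a point among the cells, and for Theorem 1 even this can be replaced by an array. We treat single boxes only. The further results of [MW95], such as those on unions of boxes, are not reproved here.

**Earlier work:** The closest work is [MW95], whose proof is the simplest earlier one that we know for these bounds. From it we keep the plan of letting the $2d$ sides vote in one threshold gate. The multiplicative updates are those of Winnow, as is the method of tracking both the total weight and the logarithms of the relevant weights [Lit88]. Auer and Warmuth [AW98] keep Winnow's weights above a floor, and Blum [Blu92] creates variables only when they are needed.

Running one error-tolerant binary search per side is due to Chen and Maass [CM94], who obtain $O(d^2\log n)$ mistakes with boxes as hypotheses. Auer [Aue93] uses multiplicative weights for the noisy version of that problem. Partitions of the axes that are refined during learning appear in [BGGM98, BK98]. What we add is the short window and the potential function showing that it suffices.

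**Outline of the paper:** Section 2 fixes notation and Section 3 describes the learner. Section 4 proves the two theorems, and Section 5 concludes. The appendix removes the search tree in the noise-free case.

## 2 Preliminaries

Let $d\ge1$, $n\ge2$, $X_n=\{1,\ldots,n\}$ and $L=\lceil\log n\rceil$. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least 1. As in [MW95], time is counted in steps of a RAM.

The class $\mathrm{BOX}_n^d$ consists of the sets $C=\prod_{i=1}^d\{a_i,\ldots,b_i\}$ with $a_i,b_i\in X_n$. An *example* is an instance $x\in X_n^d$ with a label, where 1 stands for "inside" and 0 for "outside". Its number of *attribute errors* with respect to $C$ is the least number of coordinates of $x$ that must be altered to make the label correct. This number is infinite if no alteration does so. For a sequence of examples these numbers are added.

To treat all sides alike, put
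$$y_i=x_i,\qquad y_{d+i}=n+1-x_i,\qquad t_i=b_i,\qquad t_{d+i}=n+1-a_i\qquad(1\le i\le d).$$
We say that $x$ *violates side* $j$ if $y_j>t_j$. Thus $x\in C$ exactly when $x$ violates none of the $2d$ sides.

## 3 The window algorithm

Set $D=2\lceil\log d\rceil+8$ and $\Theta=2^D$. Since $D\le10d$ and $\Theta\ge256d^2$, we have
$$4dD\le\Theta/4. \tag{1}$$

For each side $j=1,\ldots,2d$ the learner keeps a partition of $X_n$ into intervals, called *cells*. Each cell $c$ has a weight $w(c)$. Initially each side has the single cell $X_n$, of weight $\Theta$.

Given an instance, the *active* cells of side $j$ are the cell containing $y_j$ and the $D-1$ cells immediately to its left (all cells to its left, if there are fewer). Let $S$ be the total weight of the active cells of all sides.

- **Prediction.** Predict 0 if $S\ge\Theta$, and 1 otherwise.
- **Promotion** (after wrongly predicting 1). Double the weight of every active cell.
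- **Demotion** (after wrongly predicting 0). Replace the weight $w$ of every active cell by $\lceil w/4\rceil$. Then, on each side $j$, if the cell containing $y_j$ has $s\ge2$ points, cut it into two cells of $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$ points. Each half receives the full current weight of that cell.

Nothing changes after a correct prediction.

Every weight is always a power of two between $1$ and $\Theta$. Demotions clearly preserve this. Before a promotion each active weight is at most $S<\Theta$, hence at most $\Theta/2$, so promotions preserve it too.

## 4 Efficient On-line Learning of Boxes in Variable Dimension

**Theorem 1:** *On any sequence of examples consistent with a box in $\mathrm{BOX}_n^d$, the window algorithm makes $O(d\log n)$ mistakes. Each prediction and each update takes $O(d(\log d+\log\log n))$ time in the worst case.*

The mistake bound is optimal up to a constant factor, even among learners with unlimited computation time [MT92].

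**Proof of Theorem 1:** Fix the target box and a finite sequence of examples. Let $P$ be the number of promotions and $Q$ the number of demotions. Let $P_j$ be the number of promotions in which the instance violates side $j$.

Let $z_j$ be the number of examples that have label 1 but violate side $j$. In the present theorem $z_j=0$. With Theorem 2 in mind, we prove the following two inequalities for arbitrary labels:
$$Q\le4P+8d, \tag{2}$$
$$P_j\le5(L+z_j)\qquad(1\le j\le 2d). \tag{3}$$

*Proof of (2).* The total weight of all cells starts at $2d\Theta$ and stays positive. A promotion raises it by $S<\Theta$.

In a demotion there are at most $2dD$ active cells. An active cell of weight $w$ is replaced by at most two cells, each of weight at most $w/4+1$. So cells of total weight $S\ge\Theta$ are replaced by cells of total weight at most $S/2+4dD$. By (1), the total weight falls by at least $S/2-\Theta/4\ge\Theta/4$. Hence $Q\Theta/4\le2d\Theta+P\Theta$, which is (2).

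*Proof of (3).* We may assume $t_j<n$, since otherwise $P_j=0$. Consider only the cells of side $j$. Let $B$ denote the cell that currently contains $t_j+1$, and call $B$ and all cells to its right *outer*. The *deficit* of a cell $c$ is $\delta(c)=\log(\Theta/w(c))$, which lies between $0$ and $D$. Put
$$\Phi=D\,\delta(B)+\sum_{c\text{ outer}}\delta(c).$$
Then $\Phi$ is initially zero and is never negative.

A promotion lowers each active deficit by one, so it never raises $\Phi$. If $y_j>t_j$, it lowers $\Phi$ by at least $D$. Indeed, $y_j$ then lies in an outer cell. If $B$ is active, the first term falls by $D$. If not, there are $D$ active cells to the right of $B$, and the sum falls by $D$.

A demotion can affect an outer cell only if $y_j$ lies in an outer cell. Call such a demotion *costly*. It raises at most $D$ deficits by at most 2 each, which adds at most $2D$ to each of the two terms of $\Phi$. The subsequent cut leaves $\delta(B)$ unchanged and adds at most one term, of size at most $D$, to the sum. So a costly demotion raises $\Phi$ by at most $5D$.

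At most $z_j$ costly demotions have $y_j>t_j$. In each of the others, $y_j\le t_j$ lies in an outer cell, which must be $B$. Then $B$ contains the two distinct points $y_j$ and $t_j+1$, so it is cut. After $k$ cuts $B$ has at most $\lceil n/2^k\rceil$ points, so this happens at most $L$ times. Altogether $DP_j\le5D(L+z_j)$, which is (3).

*Mistakes.* For consistent examples all $z_j$ vanish, and the instance of every promotion violates some side. So (3) gives $P\le10dL$, and (2) gives $P+Q\le50dL+8d$.

*Time.* Keep the cells of each side, with their weights, in a doubly linked list. Index them by their left endpoints in an ordinary balanced search tree. With $r$ keys, such a tree can insert a key, or find the largest key not exceeding a given number, in $O(\log r)$ worst-case time [AHU74, Chapter 4].

On each side, a trial needs one search, a walk over at most $D$ list entries, and at most one insertion. A side never has more than $Q+1$ cells. The time per trial is therefore
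$$O\big(d(\log d+\log(Q+1))\big). \tag{4}$$
Since $Q=O(d\log n)$, this is the stated bound. ∎

The algorithm tolerates noise without any change, and it need not know how much noise there is.

**Theorem 2:** *On any sequence of examples with at most $z$ attribute errors with respect to a box in $\mathrm{BOX}_n^d$, the window algorithm makes at most $50dL+8d+25z=O(z+d\log n)$ mistakes. Each prediction and each update takes $O(d\log(z+d\log n))$ time in the worst case.*

**Proof:** Let $z_0$ be the number of examples that have label 0 but violate no side. Each of them has at least one attribute error.

If some example has label 1, then the box is nonempty, because $z$ is finite. Each coordinate then violates at most one of its two sides, so an example with label 1 has one attribute error per violated side. Hence $z_0+z_1+\cdots+z_{2d}\le z$. By (3),
$$P\le z_0+\sum_{j=1}^{2d}P_j\le10dL+5z.$$
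The mistake bound now follows from (2), and the time bound from (4). ∎

## 5 Conclusions

The bounds of Maass and Warmuth for a single box can be reached without virtual weights. Explicit integer weights of size $O(d^2)$ suffice, regardless of $n$ and of the amount of noise.

The proof rests on using one number $D$ both as the length of the window and as the largest possible deficit. A new outer cell then adds no more to the potential than one useful promotion removes. The only other demand on $D$ is that rounding up should add little weight, which is inequality (1). This is where the term $\log d$ in the running time comes from.

For unions of $k$ boxes in fixed dimension, [MW95] obtains $O((kd\log n)^{2d})$ time per trial. We leave open whether updates confined to a short window can reduce this.

## References

[AHU74] A. V. Aho, J. E. Hopcroft, and J. D. Ullman. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.

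[Aue93] P. Auer. On-line learning of rectangles in noisy environments. In *Proc. 6th Annual Conference on Computational Learning Theory*, pages 253–261, 1993.

[AW98] P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32:127–150, 1998.

[BGGM98] N. H. Bshouty, P. W. Goldberg, S. A. Goldman, and H. D. Mathias. Exact learning of discretized geometric concepts. *SIAM Journal on Computing*, 28(2):674–699, 1998.

[BK98] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 22:76–90, 1998.

[Blu92] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386, 1992.

[CM94] Z. Chen and W. Maass. On-line learning of rectangles and unions of rectangles. *Machine Learning*, 17:201–223, 1994.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

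[Lit91] N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. In *Proc. 4th Annual Workshop on Computational Learning Theory*, pages 147–156, 1991.

[MT92] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[MW95] W. Maass and M. K. Warmuth. Efficient learning with virtual threshold gates. Technical Report UCSC-CRL-95-37, University of California, Santa Cruz, 1995. Journal version in *Information and Computation*, 141:66–83, 1998. Theorem numbers refer to the report.

## Appendix: Theorem 1 without search trees

The proofs above do not depend on this appendix. We show that for consistent examples, $2d$ arrays of length $L+1$ are enough. This gives a proof of Theorem 1 that cites nothing, and a learner that uses $O(d\log n)$ words of memory.

Modify a demotion as follows. On each side $j$, just before the cut, delete all cells to the left of the cell containing $y_j$. If in a later trial $y_j$ lies to the left of all remaining cells, then side $j$ has no active cell and is not updated.

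Consistency gives $y_j\le t_j$ in every demotion, so no outer cell is ever deleted. Deletions therefore leave $\Phi$ unchanged, and they only lower the total weight. So the proofs of (2) and (3) still apply.

Number the remaining cells of a side $1,2,\ldots$ from right to left. Then cell $i$ always has at most $\lceil n/2^{i-1}\rceil$ points. This holds initially. A demotion with $y_j$ in cell $i$ deletes all cells with larger numbers, and if it cuts cell $i$, the halves become cells $i$ and $i+1$ with at most $\lceil n/2^i\rceil$ points each. In particular a cell numbered $L+1$ is a single point and is never cut.

Hence each side fits into a sorted array of $L+1$ entries, with a counter for the number in use. Deletion resets the counter, and a cut appends one entry. Binary search finds the cell containing $y_j$ in $O(\log\log n)$ steps, and the active cells are at most $D$ consecutive entries. A trial thus takes $O(d(\log d+\log\log n))$ time. ∎
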